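# From Universal to Arbitrary Statistics: Lyapunov Exponents of $k$-wise Independent Ginibre Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $M\propto N$, the Lyapunov exponents of a product of $M$ independent complex $N\times N$ Ginibre matrices have local statistics between a picket fence and the Gaussian Unitary Ensemble. These statistics are conjectured to persist for dependent factors. We determine how much independence they need. Assume only that any $k$ of the factors are independent Ginibre matrices, and let $N/M\to a\in(0,\infty)$. In the bulk and at the soft edge, this forces the statistics of the independent product if and only if $k/M\to1$. If $k/M\to0$, every law of an ordered sequence of levels is the local limit for a suitable, non-stationary, joint distribution of the factors. For fixed $N\ge2$ and $M\to\infty$, no finite $k$ determines the Lyapunov spectrum. Stationary ergodic sequences of this kind realise every spectrum strictly majorised by the independent one, including the fully degenerate spectrum.

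## Introduction

Local spectral statistics of random matrices are useful because they depend so little on the model. When the matrices are the time steps of a multiplicative process, the model has two ingredients: the law of one step, and the dependence between steps. This work is about the second.

The study of long products goes back to Furstenberg and Kesten [1]. For independent Gaussian factors the limiting Lyapunov exponents are explicit [2,3]. Akemann, Burda and Kieburg [4] let the number $M$ of factors grow with their size $N$. For $M\propto N$ they found bulk and soft edge kernels that interpolate between equidistant levels and random matrix statistics. Liu, Wang and Wang [5] found the soft edge limit independently and treated both limits rigorously. The bulk limit is that of Dyson's Brownian motion started from a lattice [6]. This agreement, and simulations that include the dependent factors $X_t=A_t+A_{t-1}$, led to the conjecture that general products have the same statistics, with the width-to-spacing ratio of the levels as parameter [4,7].

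How much independence does such universality need? A standard measure is $k$-wise independence, meaning that any $k$ of the variables are independent; see Benjamini, Gurel-Gurevich and Peled [8]. Sums need little of it. They can behave anomalously for fixed $k$ [9,10], but the first $k$ moments of a sum are unchanged. Thus any $k\to\infty$ restores the Gaussian limit for a sum of Gaussian variables. Since Dyson's Brownian motion is a sum, one might expect the same for products. We show that products need $k=M-o(M)$.

Among later developments, Ahn [11] proved soft edge universality for a broad class of independent, right unitarily invariant factors. The picket fence limit was studied in [12], and the rigidity of the critical process in [13]. The opposite extreme of dependence, the powers of one Ginibre matrix, is treated in [14]. We know of no earlier result on the Lyapunov statistics of $k$-wise independent factors.

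Our proofs do not use the determinantal formulas, but they borrow several ideas. The triangular decomposition is used as in Newman [2], and the comparison of exterior powers with volumes of random frames is close to [15]. Densities $1+f$ with vanishing marginals of $f$ are a classical source of $k$-wise independence, cf. [8]. One estimate resembles the avalanche principle [16]. Lowering exponents by exchanging expanding directions is the idea of Mañé, Bochi and Viana [17].

## Qualitative Discussion

A Ginibre matrix has independent standard complex Gaussian entries. Let $\mathbb P$ be the law of $M$ independent Ginibre matrices $X_1,\dots,X_M$. Let $\mathcal A_k$ be the set of all joint laws under which any $k$ of the $X_t$ are independent Ginibre matrices.

We order the singular values of $Y=X_M\cdots X_1$ decreasingly, $s_1\ge\dots\ge s_N$. The finite-time Lyapunov exponents are $M^{-1}\log s_i(Y)$. With $\psi$ the digamma function, put
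$$
\bar\lambda_i=\tfrac12\psi(N-i+1),\qquad \mu_i(\ell)=\ell\bar\lambda_i+\tfrac12\log\frac{N-i+1}{i}. \tag{1}
$$
Under $\mathbb P$ and at fixed $N$, the exponents tend to $\bar\lambda_i$ as $M\to\infty$ [2,3].

We zoom in at an index $j$. At the *soft edge*, $j=1$, $p=1$ and $\mathcal I=\{0,1,\dots\}$. In the *bulk*, $j/N\to1-p$ with $0<p<1$, and $\mathcal I=\mathbb Z$. The local levels are
$$
x_i=\log s_{j+i}(Y)-\mu_j(M),\qquad i\in\mathcal I. \tag{2}
$$
Up to an affine change of variable, these are the points described under $\mathbb P$ by the kernels of [4,5]. Our first main result identifies three regimes.

**Theorem 1.** *Let $N\to\infty$ with $N/M\to a\in(0,\infty)$ and $1\le k=k(N)\le M$. The following hold in the bulk and at the soft edge.*

*(i) If $k/M\to1$, then $\mathbb E_{\mathbb Q}\Phi-\mathbb E_{\mathbb P}\Phi\to0$ for all choices of $\mathbb Q\in\mathcal A_k$ and every bounded continuous function $\Phi$ of finitely many $x_i$.*

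*(ii) If $\limsup k/M<1$, there are laws $\mathbb Q\in\mathcal A_k$ with $\mathbb Q\le2\mathbb P$, and a continuous compactly supported $F:\mathbb R\to[0,1]$, such that*
$$\liminf\,(\mathbb E_{\mathbb Q}\Phi-\mathbb E_{\mathbb P}\Phi)>0$$
*both for $\Phi=F(x_0)$ and for $\Phi=\max_iF(x_i)$.*

*(iii) If $k/M\to0$, then for every random non-increasing real sequence $(z_i)_{i\in\mathcal I}$ there are laws $\mathbb Q\in\mathcal A_k$ under which $(x_i)\to(z_i)$ in finite-dimensional distributions. At the soft edge this conclusion is false if $\liminf k/M>0$.*

The second observable in (ii) shows that the unlabelled point process changes too. In (iii) one may prescribe Poisson levels, or the sine process of any Dyson index. One may also take $z_i=\xi-i$ with $\xi$ of any variance, which is a perfect picket fence with any width-to-spacing ratio.

It is stressed in [4] that a matrix product has no obvious reduction to a sum. Part (ii) makes this precise. The function $f=d\mathbb Q/d\mathbb P-1$ satisfies $|f|\le1$ and is orthogonal to every function of $k$ factors. Hence, for each $\theta<1$, some observable $F(x_0)$ stays at positive $L^1(\mathbb P)$ distance from all sums of integrable functions of $\theta M$ factors each.

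Our second main result concerns the deterministic limit.

**Theorem 2.** *Fix $N\ge2$, and let $\lambda_1\ge\dots\ge\lambda_N$ satisfy*
$$
\sum_{i\le q}\lambda_i<\sum_{i\le q}\bar\lambda_i\quad(1\le q<N),\qquad \sum_{i\le N}\lambda_i=\sum_{i\le N}\bar\lambda_i. \tag{3}
$$
*For every $k$ there is a stationary ergodic sequence of $k$-wise independent Ginibre matrices with Lyapunov spectrum $\lambda$. Conversely, a spectrum that occurs for every $k$ satisfies (3) with weak inequalities.*

All our examples rest on one mechanism. The product transports an orthonormal frame, and a single unobserved factor makes this frame uniformly distributed. Later factors can therefore be correlated with it in a way that no $k$ factors reveal. In $2b$ steps, with $b>k$, such a correlation can push a level by about $\sqrt{b/N}$. Moving a level by one spacing then takes about $\sqrt{Nb}$ steps, a negligible part of the product when $b\ll N$.

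## Frames and Rigidity for Ginibre

An *$\ell$-product* is a product of $\ell$ independent Ginibre matrices. Its law is unitarily invariant on both sides. "Tight" means bounded in probability as $N\to\infty$.

A *frame* is a unitary matrix $u$, and $u^{(l)}$ is $u$ with columns $l$ and $l+1$ exchanged. For invertible $Z$ we write the QR decomposition as
$$Zu=(Z\cdot u)\,R(Z;u),$$
where $Z\cdot u$ is a frame and $R$ is upper triangular with positive diagonal. Then $(Z'Z)\cdot u=Z'\cdot(Z\cdot u)$ and $R(Z'Z;u)=R(Z';Z\cdot u)R(Z;u)$.

For a Ginibre matrix $X$ and fixed $u$, the frame $X\cdot u$ is Haar distributed and independent of $T=R(X;u)$. The entries of $T$ are independent. Here $T_{ii}^2$ is Gamma distributed with shape $N-i+1$, and the entries above the diagonal are standard complex Gaussians. For an $\ell$-product, $R$ is thus a product of $\ell$ independent copies of $T$, and
$$
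\mathbb E\log R_{ii}=\ell\bar\lambda_i,\qquad \operatorname{Var}\log R_{ii}=\frac\ell4\psi'(N-i+1)\le\frac{\ell}{2(N-i+1)}. \tag{4}
$$

**Lemma 1.** *Let $Z$ be the product of the factors in a time interval $J$. Let the frames $u,u'$ and the bounded function $\phi$ depend only on factors outside $J$. Then $\phi(Z\cdot u)-\phi(Z\cdot u')$ has integral zero with respect to the Ginibre law of any single $X_t$, $t\in J$.*

*Proof.* Write $Z=Z_>X_tZ_<$. With the other factors fixed, both $X_t\cdot(Z_<\cdot u)$ and $X_t\cdot(Z_<\cdot u')$ are Haar distributed. ∎

A *window* is a set $W=\{l\ge1:|l-j|\le m\}$ with $m$ fixed. We write $R_W$ for the corresponding diagonal block. These blocks multiply when triangular matrices do.

Let $S_1,\dots,S_n$ be independent matrices of fixed size, and put $v=\sum_t\mathbb E\|S_t-\mathbb ES_t\|^2$. If $v+\sum_t\|\mathbb ES_t-1\|=O(1)$, then
$$
\mathbb E\|S_n\cdots S_1-\mathbb ES_n\cdots\mathbb ES_1\|^2=O(v), \tag{5}
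$$
because the terms of the telescoping sum are orthogonal. The matrix $e^{-\bar\lambda_j}T_W$ has mean $1+O(1/N)$ and variance $O(1/N)$. So for an $\ell$-product with $\ell\le N$,
$$
\mathbb E\,e^{-\ell\bar\lambda_j}R_W=1+O(\ell/N),\qquad \mathbb E\|e^{-\ell\bar\lambda_j}R_W-1\|^2=O(\ell/N). \tag{6}
$$

We reach singular values through exterior powers. Put $[q]=\{1,\dots,q\}$. For $I\subset[N]$ of size $q$, let
$$r(I)=|I\setminus[q]|,\qquad n(I)=\sum_{l\in I}l-\sum_{l\le q}l .$$
Then $r(I)\le\sqrt{n(I)}$. The number of sets with $n(I)=n$ is at most the number of partitions of $n$, hence at most $e^{3\sqrt n}$.

We write $Ze_I=\bigwedge_{l\in I}Ze_l$, and $D_I=\prod_{l\in I}D_{ll}$ for diagonal $D$. If $D$ contains the ordered singular values of $Z$, then $\|{\wedge^q}Z\|=D_{[q]}$. With $\|\cdot\|_1$ the trace norm, we set
$$
\tau_q(Z)=\frac{\|{\wedge^q}Z\|_1}{\|{\wedge^q}Z\|}=\sum_I\frac{D_I}{D_{[q]}} .
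$$
For $q=0$ these norms equal $1$.

Finally, $\operatorname{vol}_I(Z)$ is the norm of the wedge product of the rows of $Z$ in $I$, and
$$\operatorname{piv}_i(Z)=\big|\det Z_{[i],[i]}\,/\det Z_{[i-1],[i-1]}\big|.$$
For triangular $R$ as above, $\operatorname{piv}_i(ZR)=\operatorname{piv}_i(Z)R_{ii}$.

**Lemma 2.** *(a) Let $Z$ have $N$ rows, rank at least $q$, and a left unitarily invariant law. Then $\mathbb E[\operatorname{vol}_I(Z)/\operatorname{vol}_{[q]}(Z)]\le2^{r(I)}$.*

*(b) For Haar unitary $U$, the variables $\log\operatorname{piv}_i(U)-\frac12\log\frac{i}{N-i+1}$ are tight, uniformly in $1\le i\le N$.*

*Proof.* (a) Suppose first that $Z$ has $q$ columns. The ratio depends only on the column space, which is uniformly distributed, so we may take $Z$ Gaussian. Projecting off the common rows leaves a ratio of absolute determinants of two independent Ginibre matrices of size $r=r(I)$. Its mean is
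$$\prod_{l\le r}\frac{\Gamma(l+\frac12)\Gamma(l-\frac12)}{\Gamma(l)^2}\le2^r.$$
In general, take an independent Gaussian matrix $G$ with $q$ columns. Then $\mathbb E_G\log\operatorname{vol}_I(ZG)-\log\operatorname{vol}_I(Z)$ does not depend on $I$. By Jensen's inequality, the ratio for $Z$ is at most the $G$-average of the ratio for $ZG$.

(b) Write a Ginibre matrix as $G=UT$, so that $\operatorname{piv}_i(U)=\operatorname{piv}_i(G)/T_{ii}$. Let $\omega$ be a unit null vector of $G_{[i-1],[i]}$. Up to a phase it is uniform on the sphere of $\mathbb C^i$. Expansion along row $i$ gives $\operatorname{piv}_i(G)=|\zeta|/|\omega_i|$, with $\zeta$ a standard complex Gaussian. The logarithms of $|\zeta|$, $\sqrt i\,|\omega_i|$ and $T_{ii}/\sqrt{N-i+1}$ are uniformly tight. ∎

**Lemma 3.** *Fix $c>0$. Let $B$ be an $\ell$-product with $cN\le\ell\le N/c$, let $1\le q\le(1-c)N$, and put $g=\ell/2N$. Then*
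$$K=\max_{1\le l\le N}\Big(|\log s_l(B)-\mu_l(\ell)|-\tfrac g2|l-q|\Big)$$
*is tight, uniformly in $\ell$ and $q$.*

*Proof.* Write $y_l=\log s_l(B)$, $D=\operatorname{diag}(e^{y_l})$ and $\mu_l=\mu_l(\ell)$. By (1), $\mu_l-\mu_{l+1}\ge g$. We have $R(B;1)=R(D;U)$ with $U$ Haar and independent of $D$. The entry $R_{ii}(D;U)$ is the minimum of $|Dv|$ over $v\in Ue_i+\operatorname{span}(Ue_1,\dots,Ue_{i-1})$. It is therefore non-decreasing in each entry of $D$.

Condition on $D$. Let $i$ attain the maximum, and put $K'=|y_i-\mu_i|=K+\frac g2|i-q|$. Then $|y_l-\mu_l|\le K'+\frac g2|l-i|$ for all $l$.

Suppose $y_i=\mu_i+K'$. For $l\le i$ we have both $y_l\ge\mu_i+K'$ and $y_l\ge\mu_i-K'+\frac g2(i-l)$. Averaging with weights $\frac34$ and $\frac14$ gives $y_l\ge\mu_i+\frac{K'}2+\frac g8(i-l)$. Define, for all $l$,
$$y'_l=\min\{y_l,\ \mu_i+\tfrac{K'}2+\tfrac g8(i-l)\}.$$
If instead $y_i=\mu_i-K'$, argue symmetrically for $l\ge i$, and use the maximum of $y_l$ and $\mu_i-\frac{K'}2+\frac g8(i-l)$. In both cases $y'_i=\mu_i\pm K'/2$. Moreover $y'_l-y'_i$ has the sign of $i-l$ and modulus at least $\frac g8|i-l|$.

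Let $D'=\operatorname{diag}(e^{y'_l})$. For $q'\in\{i-1,i\}$ and $|I|=q'$ it follows that $D'_I\le e^{-gn(I)/8}D'_{[q']}$. By the Cauchy–Binet formula and Lemma 2(a),
$$
|D'Ue_{[q']}|=D'_{[q']}\,|\det U_{[q'],[q']}|\,\Theta_{q'},\qquad \Theta_{q'}\ge1,\qquad \mathbb E\,\Theta_{q'}\le\sum_ne^{4\sqrt n-gn/8}=O(1).
$$
Thus $R_{ii}(D';U)=e^{y'_i}\operatorname{piv}_i(U)\,\Theta_i/\Theta_{i-1}$. By Lemma 2(b) and monotonicity, there is a constant $c_0$ such that
$$|\log R_{ii}(D;U)-\ell\bar\lambda_i|\ge K'/2-c_0$$
with conditional probability at least $\frac12$.

For $t\ge4c_0$, a union bound over $i$ and Chebyshev's inequality with (4) now give
$$
\mathbb P(K>t)\le\sum_{i=1}^N\frac{16\,\ell}{(N-i+1)(t+g|i-q|)^2}=O\Big(\frac1t\Big)+O\Big(\frac{\log N}N\Big).\qquad∎
$$

In particular each $x_i$ is tight under $\mathbb P$. The singular values of $B$ also satisfy
$$
D_I/D_{[q]}\le\exp\big(2K\sqrt{n(I)}-g\,n(I)/2\big). \tag{7}
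$$

## Universal Statistics

We first show that a short product acts on the local levels only through its window blocks. Let $\epsilon=\epsilon(N)\to0$ with $\epsilon\ge N^{-1/2}$. Call a random triangular matrix *short, of length $\ell$*, if $\ell=O(\epsilon N)$ and its law is at most $e^{O(1/\epsilon)}$ times that of a product of $\ell$ independent copies of $T$.

**Lemma 4.** *Let $D$ contain the ordered singular values of a product $B$ as in Lemma 3. Let $R,\tilde R$ be short, of lengths $\ell,\tilde\ell$. Let $h$ be a random real diagonal matrix, bounded by a constant and supported in a fixed window. No independence between $D,R,\tilde R,h$ is assumed. Suppose that for every window, in probability,*
$$e^{-\ell\bar\lambda_j}R_W-e^{h_W}\to0,\qquad e^{-\tilde\ell\bar\lambda_j}\tilde R_W\to1 .$$
*Then for $q=j+i$ with $i\in\mathcal I$ fixed, in probability,*
$$
\frac{s_q(RD\tilde R^\dagger)}{e^{(\ell+\tilde\ell)\bar\lambda_j}\,s_q(e^hD)}\to1,\qquad\frac{\tau_q(RD\tilde R^\dagger)}{\tau_q(e^hD)}\to1. \tag{8}
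$$

*Proof.* Let $g$ and $K$ be those of $B$. We expand
$$
\wedge^q(RD\tilde R^\dagger)=\sum_ID_I\,(Re_I)(\tilde Re_I)^\dagger. \tag{9}
$$
The term $I=[q]$ has norm $\Pi_q=\prod_{l\le q}R_{ll}D_{ll}\tilde R_{ll}$.

*Distant sets.* Suppose first that $R=R(Z;1)$ for an $\ell$-product $Z$. Put $\xi=\log R_{qq}-\ell\bar\lambda_q$ and $d=N-q+1$. For $\theta=\pm1/\epsilon$,
$$
\mathbb Ee^{2\theta\xi}=\Big(\frac{\Gamma(d+\theta)}{\Gamma(d)}e^{-\theta\psi(d)}\Big)^\ell=e^{O(\ell\theta^2/N)}=e^{O(1/\epsilon)}.
$$
Pass from $[q]$ to $I$ by $r=r(I)$ single exchanges. Each exchange multiplies the volume by a ratio of two distances of a column of $Z$ from the span of $q-1$ other columns. Each such distance has the law of $R_{qq}$.

So $\log(|Re_I|/|Re_{[q]}|)$ is a sum of $2r$ terms, each distributed as $\xi$ or $-\xi$. By convexity,
$$\mathbb E\big(|Re_I|/|Re_{[q]}|\big)^{1/(r\epsilon)}\le e^{O(1/\epsilon)}.$$
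This bound extends to every short $R$. Markov's inequality and $r\le\sqrt{n(I)}$ give, for some constant $c_1$,
$$
\operatorname{Prob}\big(|Re_I|>e^{gn(I)/8}|Re_{[q]}|\big)\le\exp\big[(c_1-g\sqrt{n(I)}/8)/\epsilon\big].
$$
For a large constant $n_0$, the sum of these bounds over all $I$ with $n(I)>n_0$ tends to zero. The same holds for $\tilde R$. By (7), with probability tending to one, the terms of (9) with $n(I)>n_1\ge n_0$ have total trace norm at most
$$
\Pi_q\sum_{n>n_1}e^{(3+2K)\sqrt n-gn/4}. \tag{10}
$$

*Nearby sets.* Take a large window $W=\{w+1,\dots,j+m\}$. Unless $[w]\subset I\subset[j+m]$, we have $n(I)>m-|q-j|$. For the sets with $[w]\subset I\subset[j+m]$, triangularity gives
$$Re_I=R_{11}\cdots R_{ww}\;e_{[w]}\wedge R_We_{I\cap W}.$$
Their contribution to (9) thus has the same non-zero singular values as $\Pi_w\wedge^{q-w}(R_WD_W\tilde R_W^\dagger)$. By hypothesis,
$$R_WD_W\tilde R_W^\dagger=e^{(\ell+\tilde\ell)\bar\lambda_j}\,(1+o(1))\,(e^hD)_W\,(1+o(1)).$$
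In particular this contribution has operator norm at least $(1-o(1))\Pi_q$. Together with (10), we obtain for both the operator norm and the trace norm
$$
\|{\wedge^q}(RD\tilde R^\dagger)\|=(1+\mathrm{err})\,\Pi_w\,e^{(q-w)(\ell+\tilde\ell)\bar\lambda_j}\,\|{\wedge^{q-w}}(e^hD)_W\|. \tag{11}
$$
Here $\mathrm{err}\to0$ in probability as $N\to\infty$ and then $m\to\infty$.

Formula (11) also holds with $q-1$ in place of $q$. It holds as well with $(R,\tilde R,\ell,\tilde\ell)$ replaced by $(e^h,1,0,0)$, for which the bound on distant sets is immediate. Dividing the operator norms for $q$ and $q-1$ gives the first limit in (8). Dividing the trace norm by the operator norm gives the second. ∎

*Proof of Theorem 1(i).* Put $\ell=M-k=o(N)$. Write $Y=CBA$, where $A$ contains the first $\ell$ factors and $C$ the last $\ell$. Let $B=uDv^\dagger$ be a singular value decomposition.

Under any $\mathbb Q\in\mathcal A_k$ the factors in $A$ and $B$ are independent, and so are those in $B$ and $C$. Hence $R=R(C;u)$ and $\tilde R=R(A^\dagger;v)$ each have the law of a product of $\ell$ independent copies of $T$. They are short with $\epsilon=\max(\ell/N,N^{-1/2})$.

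The matrices $Y$ and $RD\tilde R^\dagger$ have the same singular values. By (6), Lemma 4 applies with $h=0$ and gives
$$x_i=\log s_{j+i}(B)-\mu_j(M-2\ell)+o(1)$$
in probability. The main term is tight and has the same joint law under $\mathbb Q$ and $\mathbb P$. ∎

## Arbitrary Statistics

The next result uses the last $o(N)$ factors to shift finitely many levels by prescribed amounts.

**Proposition 5.** *Fix a window $W_0$ and $H>0$. There is a constant $L$ with the following property. Let $\epsilon\to0$ with $b=\epsilon^2N$ a positive integer, and put $\nu=\lceil L/\epsilon\rceil$ and $\ell=2b\nu$. Draw the first $M-\ell$ factors independently, and let $D$ contain the ordered singular values of their product. Let $h$ be a traceless real diagonal matrix, supported in $W_0$, with $\|h\|\le H$. It may depend on $D$ and on auxiliary randomness.*

*Then the last $\ell$ factors can be drawn so that the joint law $\mathbb Q$ lies in $\mathcal A_{b-1}$ and satisfies $\mathbb Q\le2^\nu\mathbb P$, and so that for fixed $q-j\in\mathcal I$, in probability,*
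$$\frac{s_q(Y)}{e^{\ell\bar\lambda_j}\,s_q(e^hD)}\to1,\qquad\frac{\tau_q(Y)}{\tau_q(e^hD)}\to1 .$$

*Proof. One cell.* A cell consists of $2b$ consecutive factors and is entered with a frame $u$. Let $Z$ and $Z'$ be the products over its first and second half. With $\chi=\frac12\tanh$ and $l,l+1\in W_0$, define
$$
\phi_l(v)=\chi\Big(\frac{\log R_{ll}(Z';v)-b\bar\lambda_j}\epsilon\Big),\qquad f_l=\phi_l(Z\cdot u)-\phi_l(Z\cdot u^{(l)}).
$$
We give the cell the density
$$
1+\sum_l\theta_lf_l,\qquad\text{where }\sum_l|\theta_l|\le1. \tag{12}
$$
It lies in $[0,2]$. By Lemma 1, it integrates to $1$ over any single factor in the first half of the cell.

We have $R_{ll}(Z';Z\cdot v)=R_{ll}(Z'Z;v)/R_{ll}(Z;v)$. For any invertible $G$,
$$
R_{ll}(G;u^{(l)})^2=R_{l+1,l+1}(G;u)^2+|R_{l,l+1}(G;u)|^2. \tag{13}
$$
So $f_l$ is a function of the moduli of entries of $R(Z;u)$ and $R(Z'Z;u)$.

Fix a window $W\supset W_0$ and put $S=e^{-2b\bar\lambda_j}R(Z'Z;u)_W$. We first compute under $\mathbb P$. Let
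$$
\xi_i=\frac{\log R_{ii}(Z;u)-b\bar\lambda_j}\epsilon,\qquad\xi'_i=\frac{\log R_{ii}(Z';Z\cdot u)-b\bar\lambda_j}\epsilon,\qquad i\in W.
$$
These variables are independent. Their means are $O(\epsilon)$, their variances tend to $1/(4p)$, and their cumulants of order $n\ge3$ are $O((\epsilon N)^{2-n})$. They therefore converge to independent copies of a centred Gaussian $\xi$. By (6) and (13), in probability,
$$
f_l=\chi(\xi'_l)-\chi(\xi'_{l+1})+o(1),\qquad(S_{ii}-1)/\epsilon=\xi_i+\xi'_i+o(1).
$$
By (6), $f_l(S-1)/\epsilon$ is bounded in $L^2$, so we may pass to the limit in its diagonal expectations. Its off-diagonal expectations vanish. Indeed, conjugating all the triangular factors $T$ by a fixed diagonal unitary preserves their law and $f_l$.

Put $\kappa=\mathbb E\,\xi\chi(\xi)>0$, and let $E_{ll}$ denote a matrix unit. Under the density (12) we obtain, uniformly in $\theta$,
$$
\mathbb ES=1+\epsilon\kappa\sum_l\theta_l(E_{ll}-E_{l+1,l+1})+o(\epsilon),\qquad\mathbb E\|S-1\|^2=O(\epsilon^2). \tag{14}
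$$

*Many cells.* Take $L=|W_0|^2H/\kappa$ and $\theta_l=(\kappa\nu\epsilon)^{-1}\sum_{i\le l}h_{ii}$. Then $\sum_l|\theta_l|\le1$, and (14) reads $\mathbb ES=1+h/\nu+o(1/\nu)$.

Divide the last $\ell$ factors into $\nu$ cells. Enter the first cell with a left singular frame $u$ of the preceding product. Enter each later cell with this frame transported through the earlier cells. Define $\mathbb Q$ by the product of the $\nu$ densities (12), averaged over the auxiliary randomness. Clearly $\mathbb Q\le2^\nu\mathbb P$.

A set of $b-1$ times misses a time in the first half of each cell. Integrate over these missed factors, from the last cell to the first. Each integration removes the density of its own cell, and the densities of earlier cells do not involve that factor. The result is $1$, so $\mathbb Q\in\mathcal A_{b-1}$.

Condition on $h$ and the first $M-\ell$ factors. Under $\mathbb P$ the triangular factors along the transported frame are independent, and each density (12) involves only those of its own cell. So the $\nu$ matrices $S$ are independent under $\mathbb Q$.

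Let $C$ be the product of the last $\ell$ factors. By (5) and (14), $e^{-\ell\bar\lambda_j}R(C;u)_W-e^{h_W}\to0$ in $L^2$, uniformly in $h$. Also $R(C;u)$ is short, since $\ell=O(\epsilon N)$ and $2^\nu=e^{O(1/\epsilon)}$. Lemma 4 with $\tilde R=1$ completes the proof. ∎

The restrictions on $h$ are harmless. Put $y_i=\log D_{j+i,j+i}-\mu_j(M-\ell)$. By Lemma 3 each $y_i$ is tight, and
$$
y_{-i}\ge gi/2-K,\qquad y_i\le K-gi/2\qquad(i\ge0) \tag{15}
$$
whenever these levels exist. Suppose we wish to move finitely many $y_i$ to tight positions. The required shifts are tight. We cancel their sum by shifting one further level $y_{m''}$. By (15), if $m''$ is a large constant, this level stays below any prescribed height with probability close to one. On the unlikely event that a shift exceeds a large constant $H$, we set $h=0$. These bounds are uniform in $\ell\le M/2$, so $W_0$ and $H$ can be chosen before $\ell$ and $\epsilon$.

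*Proof of Theorem 1(iii).* Take $b=k+1$, so that $\epsilon\to0$. Draw $(z_i)$ independently, and fix $m$ and $\delta>0$. All indices below lie in $\mathcal I$.

For a large constant $m'$, move $y_i$ to $z_i$ if $|i|\le m$, to $z_m$ if $m<i\le m'$, and to $z_{-m}$ if $-m'\le i<-m$. Cancel the trace as above. By (15) the constants can be chosen so that, with probability at least $1-\delta$, all these moves are made, all levels with $i>m$ end at or below $z_m$, and all levels with $i<-m$ end at or above $z_{-m}$.

On this event, $\log s_{j+i}(e^hD)=\mu_j(M-\ell)+z_i$ for $|i|\le m$. By Proposition 5, $\max_{|i|\le m}|x_i-z_i|\le\delta$ with probability at least $1-2\delta$ for large $N$. Letting $m\to\infty$ and $\delta\to0$ slowly enough with $N$ proves the convergence.

Now let $j=1$ and $\liminf k/M>0$. Write $Y=B_r\cdots B_1$ with blocks of nearly equal lengths $\ell_i$. Take $r$ to be a constant so large that two adjacent blocks contain at most $k$ factors. With $B_i=u_iD_iv_i^\dagger$,
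$$
\|Y\|\le\|D_r\|^{1/2}\,\|D_1\|^{1/2}\prod_{i<r}\big\|D_{i+1}^{1/2}v_{i+1}^\dagger u_iD_i^{1/2}\big\|_{\mathrm{HS}} .
$$
Given $D_i$ and $D_{i+1}$, the square of the $i$th Hilbert–Schmidt norm has mean $\operatorname{tr}D_i\operatorname{tr}D_{i+1}/N$. By (7), $\operatorname{tr}D_i/(\sqrt N e^{\ell_i\bar\lambda_1})$ is tight. Hence $e^{x_0}=\|Y\|/(\sqrt Ne^{M\bar\lambda_1})$ is tight, uniformly over $\mathcal A_k$. A sufficiently large constant $z_0$ is therefore not attainable. ∎

## Non-Universal Statistics

When $k$ is close to $M$, there is room for only one application of Lemma 1. We make it on the event that the first and the last part of the product each have an isolated level.

**Lemma 6.** *Let $A$ be an $\ell$-product with $\ell/N$ tending to a positive constant. For $\delta>0$, let $\mathcal G_\delta$ be the event*
$$\tau_{j-1}(A)\le1+\delta,\qquad\tau_j(A)\le1+\delta,\qquad|\log s_j(A)-\mu_j(\ell)|\le\delta .$$
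*Then $\liminf\mathbb P(\mathcal G_\delta)>0$.*

*Proof.* We may assume $\delta<1$. Apply Proposition 5 with the length of $A$ in place of $M$. Move $y_0$ to $0$. Move the levels with $-m'\le i<0$ far up and those with $0<i\le m'$ far down, and cancel the trace as before.

By (15) the constants can be chosen so that, with probability at least $\frac12$, the new levels $y'_i$ have the sign of $-i$ and $\sum_{i\ne0}e^{-|y'_i|}\le\delta/4$. For $q\in\{j-1,j\}$, a set $I$ of size $q$ is determined by $(I\triangle[q])\setminus\{j\}$. Therefore
$$\tau_q(e^hD)\le\prod_{i\ne0}(1+e^{-|y'_i|})\le1+\delta/2 .$$
So $\mathbb Q(\mathcal G_\delta)\ge\frac13$ for large $N$, and $\mathbb P(\mathcal G_\delta)\ge\frac13\,2^{-\lceil L/\epsilon\rceil}$. This holds however slowly $\epsilon$ tends to zero, with the same $L$. Thus $\mathbb P(\mathcal G_\delta)$ cannot tend to zero along a subsequence. ∎

*Proof of Theorem 1(ii).* Choose $\ell=\lfloor\eta M\rfloor$ with $0<\eta<\frac14$ so small that $M-2\ell>k$ for large $N$. Write $Y=CBA$, with $\ell$ factors in each of $A$ and $C$. Let $D,D'$ contain the ordered singular values of $A,C$. Let $u$ be a left singular frame of $A$ and $w$ a right singular frame of $C$.

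Then $Y$ has the singular values of $D'ZD$, where $Z=w^\dagger Bu$. Under $\mathbb P$, the matrix $Z$ is distributed as an $(M-2\ell)$-product and is independent of $(A,C)$. For small $\delta$, let $\mathcal G$ be the event that both $A$ and $C$ satisfy $\mathcal G_\delta$.

*Reduction to a pivot.* Condition on $(A,C)\in\mathcal G$ and let $q\in\{j-1,j\}$. The modulus of the leading entry of $\wedge^q(D'ZD)$ is $P_q=D'_{[q]}|\det Z_{[q],[q]}|D_{[q]}$. The trace norm is at most the sum of the norms of the rows. Hence
$$P_q\le\|{\wedge^q}Y\|\le\|{\wedge^q}Y\|_1\le P_q\,\Theta'\Theta,$$
where
$$
\Theta'=\sum_I\frac{D'_I}{D'_{[q]}}\frac{\operatorname{vol}_I(ZD)}{\operatorname{vol}_{[q]}(ZD)},\qquad\Theta=\sum_I\frac{D_I}{D_{[q]}}\frac{|\det Z_{[q],I}|}{|\det Z_{[q],[q]}|}.
$$
A ratio $D_I/D_{[q]}$ with $r(I)=r$ is a product of $r$ ratios belonging to single exchanges. Since $\tau_q(A)\le1+\delta$, the ratios with $r(I)=r$ sum to at most $\delta^r$. The same is true for $D'$.

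Apply Lemma 2(a) to $ZD$ and to the transpose of the first $q$ rows of $Z$. It bounds the conditional means of $\Theta'$ and $\Theta$ by $(1-2\delta)^{-1}$. Put $\gamma=2\mu_j(\ell)-\mu_j(M)$. We conclude, uniformly in $N$,
$$
\mathbb E\big[\,|x_0-\gamma-\log\operatorname{piv}_j(Z)|\ \big|\ \mathcal G\big]=O(\delta),\qquad\mathbb E[\log\tau_q(Y)\mid\mathcal G]=O(\delta). \tag{16}
$$
For $q\ge1$ we have $\tau_q\ge1+s_{q+1}/s_q$. So the gaps adjacent to $x_0$ diverge in conditional probability as $\delta\to0$.

*A $2\times2$ problem.* For $\alpha,\beta\in\{1,2\}$ let
$$
S_{\alpha\beta}=e^\gamma\,\frac{\det Z_{[j-1]\cup\{j-1+\alpha\},\,[j-1]\cup\{j-1+\beta\}}}{\det Z_{[j-1],[j-1]}} .
$$
This is a rescaled corner of a Schur complement of $Z$, and its law is $U(2)$ invariant on both sides. Moreover,
$$|S_{11}|=e^\gamma\operatorname{piv}_j(Z),\qquad|\det S|=e^{2\gamma}\operatorname{piv}_j(Z)\operatorname{piv}_{j+1}(Z).$$
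By (1), $\gamma=-(M-2\ell)\bar\lambda_j+\frac12\log\frac{N-j+1}j$. The QR decomposition of $Z$, (4) and Lemma 2(b) show that $\log|S_{11}|$ and $\log|\det S|$ are tight. All four entries of $S$ have the same law. Hence there is $\Lambda\ge1$, independent of $\delta$, such that $\|S\|,\|S^{-1}\|\le\Lambda$ with probability at least $\frac34$ for large $N$.

Put $\rho=1/(4\Lambda^2)$ and $\mathcal E_\beta=\{|S_{1\beta}|\le\rho|Se_\beta|\}$. By left invariance, each $\mathcal E_\beta$ has probability $\rho^2$ and is independent of the singular values of $S$. Suppose $\|S\|,\|S^{-1}\|\le\Lambda$.

- On $\mathcal E_1$ we have $|S_{11}|\le1/(4\Lambda)$.
- On $\mathcal E_2$ we have $|S_{11}|\ge3/(4\Lambda)$, because $|S_{12}|\le1/(4\Lambda)$ and the first row has norm at least $1/\Lambda$.

Choose $\Lambda'>\log(4\Lambda)$ with $\mathbb P(\log|S_{11}|<-\Lambda')\le\rho^2/4$ for large $N$. Let $F:\mathbb R\to[0,1]$ be Lipschitz and compactly supported, equal to $1$ on $[-\Lambda',\log\frac1{4\Lambda}]$ and to $0$ on $[\log\frac3{4\Lambda},\infty)$. Then
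$$
\mathbb E\big[F(\log|S_{11}|)\,(1_{\mathcal E_1}-1_{\mathcal E_2})\big]\ge\big(\tfrac34-\tfrac14-\tfrac14\big)\rho^2=\rho^2/4. \tag{17}
$$

*The law.* Define
$$
d\mathbb Q=\big[1+1_{\mathcal G}\,(1_{\mathcal E_1}-1_{\mathcal E_2})\big]\,d\mathbb P. \tag{18}
$$
The event $\mathcal E_1$ depends only on a ratio of two minors of the first $j$ columns of $w^\dagger Bu$. This ratio is unchanged if $Bu$ is replaced by $B\cdot u$. So $1_{\mathcal E_1}=\phi(B\cdot u)$ for a function $\phi$ determined by $w$, and $1_{\mathcal E_2}=\phi(B\cdot u^{(j)})$. Any $k$ times miss a factor of $B$, so Lemma 1 gives $\mathbb Q\in\mathcal A_k$. Clearly $\mathbb Q\le2\mathbb P$.

Let $\Phi$ be $F(x_0)$ or $\max_iF(x_i)$. By (16), the divergence of the gaps and the tightness of $\log|S_{11}|$, we can fix $\delta$ so small that
$$\mathbb E\big[\,|\Phi-F(\log|S_{11}|)|\ \big|\ \mathcal G\big]\le\rho^2/8$$
for large $N$. Since $S$ is independent of $\mathcal G$, (17) gives
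$$\mathbb E_{\mathbb Q}\Phi-\mathbb E_{\mathbb P}\Phi\ge\mathbb P(\mathcal G_\delta)^2\rho^2/8.$$
Lemma 6 completes the proof. ∎

## The Deterministic Limit

*Proof of Theorem 2.* For the converse statement, subadditivity gives
$$\lambda_1+\dots+\lambda_q\le k^{-1}\,\mathbb E_{\mathbb P}\log\|{\wedge^q}(X_k\cdots X_1)\|,$$
with equality for $q=N$. As $k\to\infty$ the right side tends to $\bar\lambda_1+\dots+\bar\lambda_q$.

*Construction.* Fix $\eta\in(0,1)$, an integer $L$, and a law $\omega$ on permutations of $[N]$. Let $\mathsf m$ be Haar measure on frames, and $Z_*\mathsf m$ its image under $u\mapsto Z\cdot u$. This action is smooth, and multiples of unitary matrices preserve $\mathsf m$. So there is $\eta'>0$ such that $(1-\eta)Z_*\mathsf m\le\mathsf m$ whenever $Z$ is a product of $k+1$ matrices with condition numbers at most $1+\eta'$. Call such a block of $k+1$ factors *transparent*. For independent Ginibre factors this has positive probability.

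Starting from any frame, and transporting it through all factors, repeat the following cycle.

1. Draw blocks of $k+1$ independent Ginibre factors until one is transparent. Let $Z$ be its product and $u$ the frame entering it.
2. With probability $1-\eta$ put $w=Z\cdot u$. Otherwise draw $w$ from $\eta^{-1}(\mathsf m-(1-\eta)Z_*\mathsf m)$.
3. Independently draw $\pi$ from $\omega$, and $L$ independent Ginibre matrices with product $Z'$. Let $v$ be a right singular frame of $Z'$, ordered so that $R(Z';v)=\operatorname{diag}(s_{\pi(i)}(Z'))$. Multiply the first of the $L$ matrices on the right by $vw^\dagger$, and append them to the sequence.

*Independence.* We show by induction on $n$ that, for every initial frame, any $k$ of the first $n$ factors are independent Ginibre matrices. This is clear for $n\le k+1$. For larger $n$, choose a time $t$ in the first block that is not among the $k$ selected times. Condition on the other factors of this block and on whether it is transparent. We must show that the selected factors after the block are conditionally independent Ginibre matrices.

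If the block is not transparent, the construction restarts and the induction hypothesis applies. If it is transparent, the conditional law of $X_t$ is still left invariant. As in Lemma 1, the law of $Z\cdot u$ does not depend on $u$, so it equals the average of $Z_*\mathsf m$ over $X_t$. Hence $w$ has conditional law $\mathsf m$. Then $vw^\dagger$ is Haar and independent of the $L$ matrices in step 3, so the appended factors are independent Ginibre matrices. Given the whole cycle, the induction hypothesis applies to the later factors.

*Stationarity.* Write $X_t=u_tT_tu_{t-1}^\dagger$, with $u_t$ the transported frame and $T_t$ triangular. By right invariance of the first factor of a cycle, the law of the $T_t$ in that cycle does not depend on the incoming frame. So $(T_t)$ is a concatenation of i.i.d. cycles of finite mean length. It has a stationary ergodic version, whose law is the Cesàro limit of the laws of its shifts.

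Replacing $X_t$ by $g_tX_tg_{t-1}^\dagger$, with independent Haar $g_t$, keeps the factors $k$-wise independent Ginibre matrices. It makes the frames $u_t$ i.i.d. Haar and independent of $(T_t)$. The $k$-wise independence also passes to the Cesàro limit. The limiting sequence $(X_t)$ is a factor of the product of an ergodic process and an i.i.d. process, so it is stationary and ergodic.

*The spectrum.* The Lyapunov exponents of an ergodic triangular sequence with $\log^+\|T_t^{\pm1}\|$ integrable are the numbers $\mathbb E\log(T_t)_{ii}$, rearranged. Here the integrability holds because $T_t$ has Ginibre singular values. By the renewal theorem, $\mathbb E\log(T_t)_{ii}$ is the mean of $\sum_t\log(T_t)_{ii}$ over a cycle, divided by the mean length of a cycle. The length does not depend on $\pi$. So the vector of exponents is $\sum_\pi\omega(\pi)\Gamma_\pi$, where $\Gamma_\pi$ corresponds to a fixed $\pi$. Each $\Gamma_\pi$ has coordinate sum $\mathbb E\log|\det X_1|=\sum_i\bar\lambda_i$.

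Step 1 has finite mean length and, by Wald's identity, a finite mean contribution. Neither depends on $L$. With probability $1-\eta$, step 3 contributes $\log s_{\pi(i)}(Z')$. Otherwise its contribution lies between $\log s_N(Z')$ and $\log s_1(Z')$. Hence $\Gamma_\pi\to(\bar\lambda_{\pi(i)})_i$ as $L\to\infty$ and then $\eta\to0$.

By (3), $\lambda$ lies in the interior of the convex hull of the permutations of $\bar\lambda$, relative to the hyperplane of fixed sum. For suitable $\eta$ and $L$ it therefore lies in the convex hull of the $\Gamma_\pi$, and we choose $\omega$ accordingly. ∎

In particular, for every $k$ all $N$ exponents can be made equal. Simplicity of the Lyapunov spectrum thus does not follow from $k$-wise independence, even for Gaussian factors.

## Conclusions

For $M\propto N$, the bulk and soft edge statistics of [4,5] extend to all $k$-wise independent Ginibre factors exactly when $k=M-o(M)$. When $k=o(M)$, the joint laws of $k$ factors place no restriction on the limiting law of the local levels. At fixed $N$, no finite $k$ fixes even the Lyapunov spectrum. A universality theorem for dependent factors therefore needs a hypothesis of another kind, such as control of the conditional law of a factor given the whole past.

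Our examples use long memory, and for $k\ge2$ they cannot be jointly Gaussian. They do not contradict the simulations of the short-memory model in [4]. We have not treated the regime $M\ll N$. We have shown that the condition in Theorem 1(iii) is sharp only at the soft edge. It also remains open to describe the set of possible limits when $k/M\to\theta\in(0,1)$.
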